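# Feedback Linearization with Event-triggered Learning from Signs and the Minimal Number of Model Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered learning with Gaussian processes keeps the dataset of a feedback linearizing controller small. However, its guarantees typically presuppose a correct prior, and they do not say how many model updates are necessary. This article addresses both points for single-input systems in canonical form, with exact state measurements and instantaneous updates. The tracking error triggers the events, and the prior is conditioned only on the sign of that error. For every unknown continuous drift, every unknown continuous nonvanishing input gain and arbitrary hyperparameters of a squared exponential kernel, the filtered tracking error stays below a prescribed tolerance, which may decay exponentially. The number of updates up to any time is at most $5\Phi+1$, where $\Phi$ is the negative log prior probability of the models that are accurate enough for the current tolerance. We then consider all deterministic schemes that store $b$ bits per update, for order $n\ge2$, unit input gain, bounded models and references revealed online. For a Hölder ball of drifts with smoothness $s$, the minimal worst-case number of updates at tolerance $\varepsilon$ is, up to logarithmic factors,

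$$\frac{\varepsilon^{-n/s}}{b}+\varepsilon^{-\alpha},\qquad \alpha=\max\Big\{\frac{n-1}{s},\ \frac{n+1}{2s},\ \frac{n}{s+1}\Big\}.$$

## I. Introduction

Nonparametric models allow model-based control of plants for which no trustworthy equations exist. If such a model is learned during operation, each update costs memory and computation, so updates should be rare. Umlauft and Hirche [1] proposed to linearize the plant with a Gaussian process (GP) model and to add a training point only when the model's uncertainty becomes large relative to the tracking error. Accuracy then comes from the model, and the feedback gain can remain low.

Two questions are left open. The first concerns the prior. The variance trigger of [1] requires a known input gain, known hyperparameters and a bound on the norm of the drift in the reproducing kernel Hilbert space (RKHS). Such a bound is hard to verify, and the variant in [1] that avoids it monitors the state derivative continuously. The second question concerns data efficiency, the purpose of the trigger. How many updates does tracking actually need?

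Our starting point is that the tracking error itself provides data. When it reaches a threshold from below, the applied input is certain to be wrong by a known margin, and the sign of the error tells in which direction. If the input was chosen centrally with respect to the posterior, this one bit removes a fixed fraction of the posterior mass and no accurate model.

### A. Related work

The approach of [1] has been extended in several directions. Lederer et al. [2] treat an unknown input gain, assuming that the plant is drawn from the GP prior. Capone et al. [3] enforce a barrier condition with finitely many noisy derivative measurements. Their bound involves the information gain and a known RKHS norm. Dai et al. [4] include computational delays and note that tighter certified bounds on this norm remain an open problem. These works permit noisy training data and partly more general plants, but all need a valid bound on the model error.

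Kernel-based adaptive control [5] avoids such a bound but adapts continuously. Switched-gain and funnel controllers [6], [7] enforce prescribed error bounds without a model by raising the feedback gain. Tracking within a prescribed tolerance is thus not new in itself. Our subject is the number of model updates needed at a fixed gain.

Correcting a controller only when a performance inequality fails goes back to Yakubovich's method of aim inequalities [8]. Localization-based switching [9] discards many candidate controllers at once for linear discrete-time plants, and [10] bounds the number of mistakes of a model-chasing controller in discrete time.

Our counting argument is the halving principle of online learning [11]. Median cuts from sign feedback over a net of a function class appear in contextual search [12, Sec. 4.1], and centroid queries for log-concave densities in [13]. What we add is a trigger that makes a continuous-time control loop supply such cuts without violating its tolerance.

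On the converse side, Zames [14] proposed metric entropy as a measure of plant uncertainty, and [15] determines the number of bits needed for near-optimal regret in online linear quadratic control. We are not aware of matching bounds on the number of updates of a nonparametric linearizing model.

### B. Contribution and structure

The first main result, Theorem 1, is a deterministic tracking guarantee for single-input systems in canonical form with exactly measured state. It needs no derivative measurements, norm bounds or knowledge of the control direction. The prior only has to give positive probability to accurate models. A poor prior increases the number of events but does not affect the error bound.

The second main result concerns all deterministic update schemes for $n\ge2$ and unit input gain, with bounded models and no preview of the reference. Theorem 2 bounds the minimal number of updates by metric entropies. For Hölder classes, Theorem 3 determines it up to logarithmic factors, for every amount of data per update.

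Section II formulates the problem and Section III introduces learning from signs. Section IV analyzes the control law, and Section V derives the minimal number of updates. An illustration and a conclusion follow in Sections VI and VII.

### C. Notation

Vectors are bold, $\|\cdot\|$ is their maximum norm, and $\|\cdot\|_\infty$ is the supremum norm of functions. With $m=\lceil s\rceil-1$, the unit ball of $C^s$ consists of the functions whose partial derivatives up to order $m$ are bounded by one, and whose derivatives of order $m$ are $(s-m)$-Hölder with constant one. The letters $c,C$ denote positive constants that may change from line to line. For small $\varepsilon$ we write

$$E(\varepsilon)=\frac{(\ln(1/\varepsilon))^{n+1}}{(\ln\ln(1/\varepsilon))^{n}}.$$

## II. Problem Formulation

The plant is

$$\dot x_1=x_2,\quad\dots,\quad \dot x_{n-1}=x_n,\qquad \dot x_n=F(\boldsymbol x,u),\tag{1}$$

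with $\boldsymbol x\in\mathbb R^n$ and $u\in\mathbb R$.

**Assumption 1.** The function $F$ is continuous, and there is $d\in\{+1,-1\}$ such that $u\mapsto d\,F(\boldsymbol x,u)$ is nondecreasing for all $\boldsymbol x$. Both $F$ and $d$ are unknown.

The main example is the control affine case $F=f(\boldsymbol x)+g(\boldsymbol x)u$ with continuous $f$ and continuous, nowhere vanishing $g$. No growth condition is imposed.

**Assumption 2.** The reference state $\boldsymbol x_d=[x_d\ \dot x_d\cdots x_d^{(n-1)}]^\top$ is continuous and piecewise continuously differentiable. Bounds on $\boldsymbol x_d$ and $x_d^{(n)}$ are known.

**Assumption 3.** The state is measured exactly and continuously, and model updates take no time.

As in [1], let $\boldsymbol e=\boldsymbol x-\boldsymbol x_d$ and $r=[\boldsymbol\lambda^\top\ 1]\boldsymbol e$, where the polynomial $\zeta^{n-1}+\lambda_{n-1}\zeta^{n-2}+\dots+\lambda_1$ is Hurwitz. For an arbitrary fixed gain $k_c>0$, the desired value of $\dot x_n$ is

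$$\nu=x_d^{(n)}-\boldsymbol\lambda^\top\boldsymbol e_{2:n}-k_cr .$$

This gives

$$\dot r=-k_cr+F(\boldsymbol x,u)-\nu .\tag{2}$$

Since $\boldsymbol e_{1:n-1}$ obeys a stable linear system with input $r$, there are $c_\lambda,\omega>0$ with

$$\|\boldsymbol e(t)\|\le c_\lambda\Big(\mathrm e^{-\omega t}\|\boldsymbol e(0)\|+\sup_{\tau\le t}\mathrm e^{-\omega(t-\tau)}|r(\tau)|\Big).\tag{3}$$

It therefore suffices to keep $|r|$ below a tolerance $\psi$.

**Assumption 4.** The tolerance $\psi>0$ is continuously differentiable, with $-k_c\psi/2\le\dot\psi\le0$ and $\psi(0)>2|r(0)|$.

For every initial state, one may take $\psi(t)=\varepsilon+\psi_0\mathrm e^{-k_ct/2}$ with any $\varepsilon\ge0$ and large enough $\psi_0$. By (3), as long as $|r|\le\psi$, the pair $\boldsymbol z=(\boldsymbol x,\nu)$ remains in the interior of a compact set $\mathcal Z=\mathbb X\times[-\bar\nu,\bar\nu]$. The cube $\mathbb X$ and the bound $\bar\nu$ can be computed at time zero without knowing $F$.

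We use control laws $u=\hat u_\kappa(\boldsymbol z)$ on intervals $[t_\kappa,t_{\kappa+1})$, where $t_0=0$. The goal is to ensure $|r|<\psi$ while keeping the number $N(T)$ of events in $(0,T]$ small.

## III. Gaussian Process Learning from Signs

### A. Priors over control laws

For each of the two possible directions we fix a prior, that is, a probability space $(\Theta^\pm,\Pi^\pm)$. Each $\theta\in\Theta^\pm$ defines a candidate control law $\pi_\theta\in C(\mathcal Z)$, with $\pi_\theta(\boldsymbol z)$ measurable in $\theta$. For the true direction $d$, define

$$\mathbb G(\delta)=\Big\{\theta\in\Theta^d:\ \max_{\boldsymbol z\in\mathcal Z}|F(\boldsymbol x,\pi_\theta(\boldsymbol z))-\nu|<\delta\Big\},\qquad \Phi(\delta)=-\ln\Pi^d(\mathbb G(\delta)).\tag{4}$$

Thus $\mathrm e^{-\Phi(\delta)}$ is the probability that a random candidate linearizes the plant up to an error $\delta$. The plant itself is fixed and need not be drawn from the prior. The controller does not know $\Phi$.

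**Definition 1.** A function $\hat u\in C(\mathcal Z)$ is *central* for a probability measure $\mu$ on the candidates if, for all $\boldsymbol z\in\mathcal Z$,

$$\mu\{\pi_\theta(\boldsymbol z)\ge\hat u(\boldsymbol z)\}\ge\tfrac13\qquad\text{and}\qquad\mu\{\pi_\theta(\boldsymbol z)\le\hat u(\boldsymbol z)\}\ge\tfrac13 .$$

**Lemma 1.** For any $\mu$, let $q_p(\boldsymbol z)=\inf\{v:\mu\{\pi_\theta(\boldsymbol z)\le v\}\ge p\}$. Then $\hat u(\boldsymbol z)=3\int_{1/3}^{2/3}q_p(\boldsymbol z)\,dp$ is central for $\mu$.

*Proof.* Both inequalities follow from $q_{1/3}\le\hat u\le q_{2/3}$. If $\boldsymbol z_j\to\boldsymbol z$, then $\pi_\theta(\boldsymbol z_j)\to\pi_\theta(\boldsymbol z)$ for every $\theta$, and hence in distribution. Therefore $q_p(\boldsymbol z_j)\to q_p(\boldsymbol z)$ for all but countably many $p\in(0,1)$. By monotonicity in $p$, these quantiles are uniformly bounded on $[1/3,2/3]$. Dominated convergence shows that $\hat u$ is continuous. ∎

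### B. Gaussian process priors for control affine systems

Let $\tilde f,\tilde g$ be independent GPs with continuous paths on $\mathbb X$. This is the prior behind the compound kernel of [1]. Let $\Pi^\pm$ be the law of $\theta=(\tilde f,\tilde g)$ conditioned on $\Theta^\pm=\{\pm\tilde g>0\text{ on }\mathbb X\}$, assumed to have positive probability, and set

$$\pi_\theta(\boldsymbol z)=\frac{\nu-\tilde f(\boldsymbol x)}{\tilde g(\boldsymbol x)} .\tag{5}$$

On each of $\Theta^\pm$, an observation $\pi_\theta(\boldsymbol z)<u$ or $\pi_\theta(\boldsymbol z)>u$ is a linear inequality in $\theta$. The candidates consistent with such observations therefore form a convex set. The next lemma shows that the usual linearizing law is then central.

**Lemma 2.** Let $\mathbb S\subset\Theta^\pm$ be a convex Borel set of positive probability, and let $\hat f,\hat g$ be the means of $\tilde f,\tilde g$ under $\mu=\Pi^\pm(\cdot\,|\,\mathbb S)$. Then $\pm\hat g>0$, and

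$$\hat u(\boldsymbol z)=\frac{\nu-\hat f(\boldsymbol x)}{\hat g(\boldsymbol x)}\tag{6}$$

is central for $\mu$.

*Proof.* The supremum norm of a continuous GP is integrable. Hence $\hat f,\hat g$ exist and are continuous, and $\hat g$ inherits the strict sign of $\tilde g$.

Fix $\boldsymbol z$ and let $\xi=\nu-\tilde f(\boldsymbol x)-\tilde g(\boldsymbol x)\hat u(\boldsymbol z)$, which has mean zero under $\mu$. Gaussian measures are log-concave, and log-concavity is preserved by restriction to convex sets and by continuous affine maps. So $\xi$ is constant or has a log-concave density [16]. A real variable with log-concave density lies on either side of its mean with probability at least $1/\mathrm e>1/3$. This is Grünbaum's inequality [17, Lemma 5.4]. The claim follows from $\pi_\theta(\boldsymbol z)-\hat u(\boldsymbol z)=\xi/\tilde g(\boldsymbol x)$. ∎

## IV. Feedback Linearizing Control Law

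### A. Control law

Events occur when the error reaches a threshold that moves slightly outward after each update:

$$t_{\kappa+1}=\inf\{t>t_\kappa:\ |r(t)|\ge\ell_\kappa\psi(t)\},\qquad \ell_\kappa=\frac{\kappa+1}{\kappa+2}.\tag{7}$$

**Algorithm 1** (Online learning from signs). Initialize $\mathbb S^\pm=\Theta^\pm$. For $\kappa=0,1,\dots$:

1. Choose a direction $d_\kappa$ for which $\Pi^{d_\kappa}(\mathbb S^{d_\kappa})$ is largest. If $d$ is known, set $d_\kappa=d$.
2. Choose $\hat u_\kappa$ central for $\Pi^{d_\kappa}(\cdot\,|\,\mathbb S^{d_\kappa})$ and apply it until the event (7).
3. Record $\boldsymbol z_\kappa=\boldsymbol z(t_{\kappa+1}^-)$ and $y_\kappa=\operatorname{sign}r(t_{\kappa+1})$.
4. Keep in $\mathbb S^{d_\kappa}$ only the candidates with

$$y_\kappa d_\kappa\big(\pi_\theta(\boldsymbol z_\kappa)-\hat u_\kappa(\boldsymbol z_\kappa)\big)<0 .\tag{8}$$

With the priors of Section III-B, step 2 can use (6). This is the control law of [1], with the GP conditioned on inequalities instead of measured values.

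### B. Convergence analysis

Solutions need not be unique because $F$ is only continuous. All statements hold for every solution.

**Theorem 1.** Let Assumptions 1–4 hold, and let the system (1) be controlled by Algorithm 1 with priors such that $\Phi(k_c\psi(t)/4)<\infty$ for all $t\ge0$. Then closed-loop solutions exist and extend to $[0,\infty)$. They satisfy $|r(t)|<\psi(t)$ for all $t$, and

$$N(T)\le5\,\Phi\big(k_c\psi(T)/4\big)+1\qquad\text{for all }T\ge0 .\tag{9}$$

If $d$ is known, the bound improves to $2.5\,\Phi(k_c\psi(T)/4)$.

*Proof.* Fix $T$ and put $\delta=k_c\psi(T)/4$. We proceed by induction over the events in $(0,T]$.

*Motion between events.* We have $|r(t_\kappa)|<\ell_\kappa\psi(t_\kappa)$. For $\kappa=0$ this is Assumption 4, and afterwards it holds because $\ell_\kappa$ increases strictly. Peano's theorem gives a solution under $\hat u_\kappa$. While $|r|<\ell_\kappa\psi$, the pair $\boldsymbol z$ stays in $\mathcal Z$, so the solution continues either forever or up to an event $t_{\kappa+1}>t_\kappa$.

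*An event certifies an input error.* The function $y_\kappa r-\ell_\kappa\psi$ is negative on $[t_\kappa,t_{\kappa+1})$ and zero at $t_{\kappa+1}$. Its left derivative there is nonnegative. Writing $\boldsymbol z_\kappa=(\boldsymbol x,\nu)$, equation (2) gives

$$y_\kappa\big(F(\boldsymbol x,\hat u_\kappa(\boldsymbol z_\kappa))-\nu\big)=y_\kappa\dot r+k_c|r|\ge\ell_\kappa(\dot\psi+k_c\psi)\ge\frac{k_c\psi(t_{\kappa+1})}{4}\ge\delta .\tag{10}$$

*Accurate candidates survive.* For $\theta\in\mathbb G(\delta)$, (4) and (10) imply

$$y_\kappa F(\boldsymbol x,\pi_\theta(\boldsymbol z_\kappa))<y_\kappa F(\boldsymbol x,\hat u_\kappa(\boldsymbol z_\kappa)).$$

By Assumption 1, this forces $y_\kappa d\,(\pi_\theta(\boldsymbol z_\kappa)-\hat u_\kappa(\boldsymbol z_\kappa))<0$. So $\theta$ passes the test (8) if $d_\kappa=d$. If $d_\kappa\ne d$, the set $\mathbb S^d$ is unchanged. Hence $\mathbb G(\delta)\subset\mathbb S^d$ up to time $T$. The set chosen in step 1 therefore has mass at least $\mathrm e^{-\Phi(\delta)}>0$, and the next central law exists by Lemma 1.

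*Counting.* By centrality, (8) multiplies the mass of the chosen set by at most $2/3$. If $m$ events use the direction $d$, then $(2/3)^m\ge\mathrm e^{-\Phi(\delta)}$. If $m'\ge1$ events use the direction $-d$, the mass at its last selection gives $(2/3)^{m'-1}\ge\mathrm e^{-\Phi(\delta)}$. Since $1/\ln(3/2)<2.5$, both bounds follow.

Events thus cannot accumulate in finite time. The solution is global, and $|r|\le\ell_\kappa\psi<\psi$ on each interval. ∎

By (3), $\boldsymbol e\to\boldsymbol 0$ if $\psi\to0$, and the convergence is exponential if that of $\psi$ is. If $\psi\ge\varepsilon>0$ and $\Phi(k_c\varepsilon/4)<\infty$, learning stops after finitely many events. No excitation is required, and $f$ and $g$ need not be identified separately.

### C. Quantifying the number of events

**Corollary 1.** Let $F=f+gu$ with continuous $f,g$ and nowhere vanishing $g$, and let Assumptions 2–4 hold. In (5), let $\tilde f,\tilde g$ be centered GPs with squared exponential (SE) kernels and arbitrary positive hyperparameters.

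1. The conclusions of Theorem 1 hold, and $\Phi(\delta)<\infty$ for all $\delta>0$.
2. If $f$ and $g$ belong to the RKHSs of their kernels on $\mathbb X$, then $N(T)\le C\,E(\varepsilon)$, where $\varepsilon=\psi(T)$.
3. Let each process instead be isotropic with an independent random inverse lengthscale whose $n$-th power is Gamma distributed, and use the law of Lemma 1. Then, for every $s>0$ with $f,g\in C^s(\mathbb X)$,
$$N(T)\le C\varepsilon^{-n/s}\ln^{n+1}(1/\varepsilon).$$

The bounds hold for small $\varepsilon$, with $C$ depending on $f,g,k_c,\mathcal Z$, the prior and, in part 3, $s$.

*Proof.* From (5),

$$F(\boldsymbol x,\pi_\theta)-\nu=(f-\tilde f)+(g-\tilde g)\pi_\theta .$$

In a small uniform neighborhood of $(f,g)$, the function $\tilde g$ has the sign of $g$, and $\pi_\theta$ is uniformly bounded on $\mathcal Z$. So there is $c>0$ such that, for $\delta\le1$,

$$\Phi(\delta)\le-\ln\Pr\{\|\tilde f-f\|_\infty\le c\delta\}-\ln\Pr\{\|\tilde g-g\|_\infty\le c\delta\}.\tag{11}$$

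Here we used that conditioning on $\Theta^d$ only increases the mass of this neighborhood.

The support of a centered GP is the closure of its RKHS [18, Sec. 5], and the SE RKHS is dense in $C(\mathbb X)$ [19]. Thus $\Theta^\pm$ have positive probability and (11) is finite. This proves part 1.

For $f$ with RKHS norm $\|f\|_k$, we have [18, Sec. 5]

$$\Pr\{\|\tilde f-f\|_\infty\le\eta\}\ge\mathrm e^{-\|f\|_k^2/2}\Pr\{\|\tilde f\|_\infty\le\eta\}.$$

For the isotropic SE process on a cube, $-\ln\Pr\{\|\tilde f\|_\infty\le\eta\}$ has order $E(\eta)$ [20]. Rescaling the coordinates and enlarging the cube covers unequal lengthscales. The same applies to $g$, which proves part 2.

For the prior in part 3 and $f\in C^s$, [21, Theorem 3.1] gives $\Pr\{\|\tilde f-f\|_\infty\le\eta_m\}\ge\exp(-m\eta_m^2)$ for all large $m$, where $\eta_m^{2+n/s}=(\ln m)^{n+1}/m$. Hence $m\eta_m^2=\eta_m^{-n/s}(\ln m)^{n+1}$, and (11) yields the claim. ∎

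The controller in part 3 does not know $s$.

*Remark 1.* For plants that are not control affine, an SE process on $\mathcal Z$ can serve directly as $\pi_\theta$. Then $\Phi(\delta)<\infty$ whenever each $\boldsymbol z\in\mathcal Z$ admits an input with $|F(\boldsymbol x,u)-\nu|<\delta$. Indeed, these inputs form an interval, and each remains valid near $\boldsymbol z$. A partition of unity therefore yields an element of $\mathbb G(\delta)$, which is an open subset of $C(\mathcal Z)$. This covers unknown dead zones, and saturations that leave enough control authority.

## V. Minimal Number of Model Updates

We now ask how many updates any trigger and any learning method must use. The competing schemes may inspect the whole past trajectory, from which they can recover the drift exactly at all visited states.

### A. Update schemes

Throughout this section, $n\ge2$, $g\equiv1$, $\mathbb X=[-3,3]^n$ and $\boldsymbol x(0)=\boldsymbol x_d(0)=\boldsymbol 0$. The drift belongs to a known compact subset $\mathbb F$ of the unit ball of $C(\mathbb X)$. The input is $u=\nu-\hat f(\boldsymbol x)$, so that

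$$\dot r=-k_cr+f(\boldsymbol x)-\hat f(\boldsymbol x).\tag{12}$$

Fix any $A\ge2$. A *model* is a function $\hat f\in C(\mathbb X)$ with $\|\hat f\|_\infty\le A$. A reference on $[0,T]$ is *admissible* if it satisfies Assumption 2 with $\|\boldsymbol x_d\|\le2$ and $|x_d^{(n)}|\le A+3$. The tolerance $\varepsilon$ is constant and small in terms of $k_c$ and $\boldsymbol\lambda$. In particular, $|r|\le2\varepsilon$ keeps the state inside $\mathbb X$.

**Definition 2.** A *$b$-bit scheme* is a deterministic rule that chooses event times $t_1<t_2<\cdots$ and appends $b$ bits to a record at each event. Its decisions at time $t$ may depend arbitrarily on $\boldsymbol x$ and $\boldsymbol x_d$ on $[0,t]$. The active model is a function of the record. For $b=\infty$, the scheme may install any model at an event.

Let $N_b(\varepsilon)$ be the least $N$ such that some $b$-bit scheme keeps $|r|\le\varepsilon$ with at most $N$ events, for all $f\in\mathbb F$, all horizons $T$, all admissible references and all closed-loop solutions.

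For lower bounds, the difficulty is that the model influences which states are visited. We remove this influence through the choice of the reference.

A *loop* is a state path $\boldsymbol\gamma=[w\ \dot w\cdots w^{(n-1)}]^\top$ in $[-1,1]^n$ that starts and ends at the origin, with $w^{(n)}$ piecewise continuous and $|w^{(n)}|\le1$. Concatenations of loops are loops. For a time interval $I=[a,a']$, define

$$D(\Delta;\boldsymbol\gamma,I)=\int_a^{a'}\mathrm e^{-k_c(a'-t)}\Delta(\boldsymbol\gamma(t))\,dt,\qquad\|\Delta\|_*=\sup_{\boldsymbol\gamma,I}|D(\Delta;\boldsymbol\gamma,I)| .$$

**Lemma 3.** Fix a scheme that meets the requirement of Definition 2 for some finite $N$. For every $f\in\mathbb F$ and every loop $\boldsymbol\gamma$, there are an admissible reference and a closed-loop solution with $\boldsymbol x=\boldsymbol\gamma$. Up to time $t$, this run depends only on $\boldsymbol\gamma|_{[0,t]}$ and the values of $f$ on that path. If the model equals $\hat f$ in the interior of $I$, then

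$$|D(f-\hat f;\boldsymbol\gamma,I)|\le2\varepsilon .\tag{13}$$

*Proof.* Solve (12) with $\boldsymbol x=\boldsymbol\gamma$ and $r(0)=0$. Let $\boldsymbol e$ be the response of the linear error system to $r$, and define $\boldsymbol x_d=\boldsymbol\gamma-\boldsymbol e$. Present these signals to the scheme, and continue with the new model after each event. By the definition of $\nu$, equation (12) is equivalent to $\dot x_n=f-\hat f+\nu$. So this is a closed-loop solution, and it has the stated dependence on $f$.

As long as $|r|\le2\varepsilon$, (3) gives $\|\boldsymbol x_d\|\le2$. Moreover, $\dot e_n=\dot r-\boldsymbol\lambda^\top\boldsymbol e_{2:n}$ gives

$$|x_d^{(n)}|\le1+|\dot e_n|\le1+(1+A)+C\varepsilon\le A+3 .$$

The reference is thus admissible during this time, so the scheme ensures $|r|\le\varepsilon$ with at most $N$ events. By continuity, $|r|$ never reaches $2\varepsilon$, and the construction covers the whole loop. Finally, $D(f-\hat f;\boldsymbol\gamma,I)=r(a')-\mathrm e^{-k_c(a'-a)}r(a)$, which proves (13). ∎

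### B. Entropy bounds

Let $H_\infty(\eta)$ be the binary logarithm of the smallest size of an $\eta$-net in $\mathbb F$ for the supremum norm. Let $H_*(\eta)$ be the binary logarithm of the largest size of a subset of $\mathbb F$ whose pairwise $\|\cdot\|_*$-distances exceed $\eta$.

**Theorem 2.** In the setting of Section V-A, every finite $b$ satisfies

$$N_b(\varepsilon)\ge\frac{H_*(4\varepsilon)-1}{b}.\tag{14}$$

Further, let $\mathbb X_\varepsilon\subset\mathbb X$ be a finite set such that each $\boldsymbol x\in\mathbb X$ has a point $\boldsymbol x'\in\mathbb X_\varepsilon$ with $|f(\boldsymbol x)-f(\boldsymbol x')|<k_c\varepsilon/16$ for all $f\in\mathbb F$. If $b\ge1+\lceil\log_2|\mathbb X_\varepsilon|\rceil$, then

$$N_b(\varepsilon)\le H_\infty(k_c\varepsilon/8).\tag{15}$$

*Proof.* Take a scheme that needs at most $N$ events. For each $f$, choose a loop whose run in Lemma 3 has the largest number of events, and let $\hat f$ be the final model. Appending any other loop causes no further event, so $\|f-\hat f\|_*\le2\varepsilon$ by (13). Two drifts with the same final record are therefore at distance at most $4\varepsilon$. There are fewer than $2^{bN+1}$ records, which proves (14).

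For (15), use the trigger (7) with $\psi\equiv\varepsilon$. Start with a smallest $k_c\varepsilon/8$-net, and let $\hat f$ be the pointwise lower median of its surviving elements. At an event, record $y=\operatorname{sign}r$ and the point $\boldsymbol x'$ assigned to the state. Keep the elements $\tilde f$ with $y(\tilde f-\hat f)(\boldsymbol x')>0$. At most half of them survive.

Let $f^\circ$ be a net element within $k_c\varepsilon/8$ of $f$. The calculation (10) gives $y(f^\circ-\hat f)(\boldsymbol x)\ge k_c\varepsilon/8$. Passing from $\boldsymbol x$ to $\boldsymbol x'$ changes every net element, and hence the median, by less than $k_c\varepsilon/16$. Thus $f^\circ$ always survives, and (15) follows. ∎

For the function class of [1], both entropies have the same order.

**Corollary 2.** In the setting of Section V-A, let $\mathbb F$ be the RKHS unit ball of an isotropic SE kernel with unit signal variance. For small $\varepsilon$, we have $N_b(\varepsilon)\ge cE(\varepsilon)/b$ for all finite $b$, and $N_b(\varepsilon)\le CE(\varepsilon)$ for $b\ge C\ln(1/\varepsilon)$.

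*Proof.* On any cube, the supremum-norm entropy of this ball at scale $\eta$ has order $E(\eta)$ [20]. Its elements are uniformly Lipschitz, so (15) gives the upper bound.

Multiplying polynomials by a fixed cutoff shows that every point $\boldsymbol x$ of a small cube around the origin equals $\boldsymbol\gamma(1)$ for some loop. Let $\Delta\in2\mathbb F$ with $|\Delta(\boldsymbol x)|\ge\eta$ for small $\eta$. Since $\|\dot{\boldsymbol\gamma}\|\le1$, the function $\Delta(\boldsymbol\gamma(t))$ keeps its sign and a modulus of at least $\eta/2$ on $[1-c\eta,1]$. Hence $\|\Delta\|_*\ge c\eta^2$. Taking $\eta=C\sqrt\varepsilon$ gives $H_*(4\varepsilon)\ge cE(\varepsilon)$, and (14) applies. ∎

### C. The minimal number for Hölder classes

The bound (14) vanishes as $b\to\infty$. However, even an unlimited update cannot describe states that have not been visited. The next theorem accounts for both effects.

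**Theorem 3.** In the setting of Section V-A, let $\mathbb F$ be the unit ball of $C^s(\mathbb X)$ with $s>0$, and let

$$\alpha=\max\Big\{\frac{n-1}{s},\ \frac{n+1}{2s},\ \frac{n}{s+1}\Big\}.$$

Then there are $c,C,\varepsilon_0>0$, depending only on $n,s,k_c,\boldsymbol\lambda,A$, such that for all $\varepsilon\le\varepsilon_0$ and all $b\in\{1,2,\dots,\infty\}$,

$$c\Big(\frac{\varepsilon^{-n/s}}{b}+\varepsilon^{-\alpha}\Big)\le N_b(\varepsilon)\le C\Big(\frac{\varepsilon^{-n/s}}{b}+\varepsilon^{-\alpha}\Big)\ln^3\frac1\varepsilon .\tag{16}$$

The two inequalities are proved in the next two subsections.

### D. Lower bound

**Lemma 4.** Let $\phi_1,\dots,\phi_M$ be functions whose signed sums $\sum_m\pm\phi_m$ all lie in $\mathbb F$. Suppose that for each $m$ there are a loop $\boldsymbol\gamma_m$ and an interval $I_m$ such that $D(\phi_m;\boldsymbol\gamma_m,I_m)>2\varepsilon$ and all other $\phi_l$ vanish along $\boldsymbol\gamma_m$. Then $N_b(\varepsilon)\ge M$ for every $b\le\infty$.

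*Proof.* Apply Lemma 3 to the concatenation of the loops, and choose the signs in order. The run before loop $m$, including the model with which this loop begins, depends only on the first $m-1$ signs.

Suppose neither choice of the $m$-th sign caused an event during loop $m$, not counting its initial instant. Subtracting the two inequalities (13) would give $|D(2\phi_m;\boldsymbol\gamma_m,I_m)|\le4\varepsilon$, a contradiction. So one sign forces an event, whatever the later signs are. ∎

Fix a smooth $\varphi:\mathbb R^n\to[0,1]$ that equals one for $\|\boldsymbol x\|\le1/2$ and zero for $\|\boldsymbol x\|\ge1$. A *bump* of radius $\rho\le1$ is a translate of $c_s\rho^s\varphi(\boldsymbol x/\rho)$. For a small enough constant $c_s$, every signed sum of bumps with equal radii and disjoint supports lies in $\mathbb F$. The following lemma is proved in Appendix A.

**Lemma 5.** There is $c_0>0$ such that, for all small $h$, there is an array of bumps $\phi_{ij}$ with equal radii and disjoint supports, having $M_1\ge c_0h^{1-n}$ rows and $M_2\ge c_0/h$ columns, with the following property. For each row $i$ and each set $\mathbb J$ of columns, some loop $\boldsymbol\gamma$ on $[0,4]$ satisfies

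$$D(\phi_{ij};\boldsymbol\gamma,[0,4])\ge c_0h^{s+1}\qquad(j\in\mathbb J),$$

and all other bumps of the array vanish along it.

*Proof of the lower bound in (16).* It suffices to establish each term separately.

*The term $\varepsilon^{-n/s}/b$.* Put $M=M_1M_2$. By the Varshamov–Gilbert bound [22, Lemma 2.9], there are at least $2^{M/8}$ sign patterns on the array, any two of which differ in at least $M/8$ places. For two of them, some row contains at least $M_2/8$ differences, and at least $M_2/16$ of these have the same sign. Take these columns as $\mathbb J$. The two signed sums then have $\|\cdot\|_*$-distance at least $c_0^2h^s/8$. Choose $h$ so that this equals $5\varepsilon$. Then $H_*(4\varepsilon)\ge c\varepsilon^{-n/s}$, and (14) applies.

*The term $\varepsilon^{-n/(s+1)}$.* Choose $c_0h^{s+1}=3\varepsilon$ and apply Lemma 4 to the $M_1M_2$ individual bumps.

*The term $\varepsilon^{-(n-1)/s}$.* Choose $c_0^2h^s=3\varepsilon$ and apply Lemma 4 to the $M_1$ row sums.

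*The term $\varepsilon^{-(n+1)/(2s)}$.* For $n\ge3$ it is dominated by the previous term, so let $n=2$. Place bumps of radius $h$ at all points $(a,v)$, where $a\in[1/4,1/2]$ is a multiple of $10h$ and $v\in[\sqrt h,2\sqrt h]$ is a multiple of $4h$. There are at least $ch^{-3/2}$ of them.

The loop for $(a,v)$ first moves, with speed at most $\sqrt h/2$, to rest at $a-2h-v^2/2$. It meets no bump on the way. It then repeats the following cycle:

- accelerate at unit rate to the speed $v$;
- cruise from $a-2h$ to $a+2h$;
- brake at unit rate and return by the mirrored motion.

During a cycle, $|x_1-a|\le4h$, and $x_2=\pm v$ whenever $|x_1-a|\le h$. So only the bump at $(a,v)$ is met. A cycle lasts $4v+8h/v\le16\sqrt h$, and it spends a time $h/v\ge\sqrt h/2$ where this bump equals $c_sh^s$.

Repeat whole cycles over an interval $I$ of length between one and two, and then return to the origin with $x_2\le0$. The integral $D$ of the bump over $I$ is at least $\mathrm e^{-2k_c}c_sh^s/32$. Choose $h$ so that this equals $3\varepsilon$. Lemma 4 gives $N_b(\varepsilon)\ge c\varepsilon^{-3/(2s)}$. ∎

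### E. Upper bound

A smooth model that fits the earlier data can be badly wrong in a given cube only a few times. The following lemma, proved in Appendix B, makes this precise.

**Lemma 6.** For each $B\ge1$ there is $\Lambda(B)\ge2$, depending only on $B,n,s$, with the following property. Let $Q\subset\mathbb X$ be a cube of side $h\le1$. Suppose $\Delta_1,\dots,\Delta_m\in2\mathbb F$ and $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(m)}\in Q$ satisfy

$$|\Delta_j(\boldsymbol x^{(i)})|\le Bh^s\quad(i<j),\qquad|\Delta_j(\boldsymbol x^{(j)})|>\Lambda(B)h^s .$$

Then $m\le C\ln(2/h)$, with $C$ depending only on $n,s$.

*Proof of the upper bound in (16).* Put $L=\ln(1/\varepsilon)$, $B_1=\Lambda(1)$ and $B_2=\Lambda(B_1)$. Let $h_0$ be the largest power of $1/2$ with $B_2h_0^s\le k_c\varepsilon/2$.

*Step 1: Stored data.* By (12), the scheme knows $f$ on the past path. To store a visited point $\boldsymbol x$, it records a grid point $\boldsymbol x'$ and a rounded value $v'$ such that

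$$|v'-f(\boldsymbol x)|\le h_0^s/4,\qquad|\tilde f(\boldsymbol x)-\tilde f(\boldsymbol x')|\le h_0^s/4\quad\text{for all }\tilde f\in\mathbb F .$$

Functions in $\mathbb F$ are uniformly Hölder with exponent $\min\{s,1\}$, so $CL$ bits suffice for this.

A fixed selection rule assigns to the stored list a function $q\in\mathbb F$ with $|q(\boldsymbol x')-v'|\le h_0^s/2$ for all entries. Such a function exists because $f$ qualifies. Consequently, $|q-f|\le h_0^s$ at all visited points that have been stored.

*Step 2: The scheme.* A *round* starts with $r=0$, uses the model $q$, and ends when $|r|=\varepsilon$. At its end, the scheme repeatedly stores a point of the past path with $|f-q|>B_1h_0^s$ and recomputes $q$, until no such point remains. Apply Lemma 6 with $B=1$ to each cube of a tiling of $\mathbb X$ with side $h_0$. It shows that at most $Ch_0^{-n}L$ points are stored in the entire run. They occupy at most $C\varepsilon^{-n/s}L^2$ bits.

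Between rounds, the scheme uses the constant model $2y$, where $y$ is the sign of $r$ at the end of the round. Then $-4\le y\dot r\le-1$, so $r$ returns monotonically to zero in a time between $\varepsilon/4$ and $\varepsilon$. Thus $|r|\le\varepsilon$ at all times.

One event records $y$ and begins this phase. Further events within the next $\varepsilon/8$ time units record the new entries, each preceded by a flag bit, followed by a stop bit. A last event at $r=0$ installs the new $q$. The active model is therefore a function of the record. If $R$ rounds are completed, the number of events is at most

$$4R+C\varepsilon^{-n/s}L^2/b .\tag{17}$$

It remains to show that $R\le C\varepsilon^{-\alpha}L^3$.

*Step 3: Time spent in a cube.* Along the run, $\|\dot{\boldsymbol x}\|\le V:=A+7$. For a cube $Q$ of side $h$, let $v_Q=\min_{\boldsymbol x\in Q}\|\boldsymbol x_{2:n}\|$, and suppose $v_Q>0$.

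Consider a time interval of length $v_Q/(2V)$ during which the state visits $Q$. Some coordinate $x_i$ with $i\ge2$ keeps its sign and satisfies $|x_i|\ge v_Q/2$ throughout this interval. Since $\dot x_{i-1}=x_i$, the state spends at most a time $2h/v_Q$ of the interval in $Q$. Summing over consecutive intervals gives, for every $t^*$,

$$\int_0^{t^*}\mathrm e^{-k_c(t^*-t)}\mathbf 1_Q(\boldsymbol x(t))\,dt\le\frac{2h/v_Q}{1-\mathrm e^{-k_cv_Q/(2V)}}\le\frac{Ch}{v_Q^2}.\tag{18}$$

For $v_Q=0$ we read the right-hand side as $\infty$.

*Step 4: Charging rounds to cubes.* Tile $\mathbb X$ by cubes of side $h$ for each $h\in\{1/2,1/4,\dots,h_0\}$. In a round with model error $\Delta=f-q$, call a cube of side $h$ *active* if the state visits a point of it where $|\Delta|>B_2h^s$. On the paths of all earlier rounds, $|\Delta|\le B_1h_0^s\le B_1h^s$. By Lemma 6, each cube is therefore active in at most $CL$ rounds.

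For a round that ends at $t^*$, (12) gives

$$\varepsilon\le\int_{\text{round}}\mathrm e^{-k_c(t^*-t)}|\Delta(\boldsymbol x(t))|\,dt .$$

Times with $|\Delta|\le k_c\varepsilon/2$ contribute at most $\varepsilon/2$. At any other time, $B_2h_0^s<|\Delta|\le2\le B_2$. So for one of the scales, $B_2h^s<|\Delta|\le B_2(2h)^s$, and the state lies in an active cube of side $h$.

Put $\tau_h=h^{s+1}/\varepsilon$. By (18), the sum of $C\tau_h/v_Q^2$ over the active cubes is at least one. This remains true when each term is capped at one. Summing over the rounds gives

$$R\le CL\sum_hS_h,\qquad S_h=\sum_{Q\text{ of side }h}\min\Big\{1,\frac{\tau_h}{v_Q^2}\Big\}.\tag{19}$$

*Step 5: Summation.* If $\tau_h\ge1$, then $S_h\le Ch^{-n}\le C\varepsilon^{-n/(s+1)}$.

Now let $\tau_h<1$. From $h\ge h_0$ we get $h\le C\tau_h\le C\sqrt{\tau_h}$. For each integer $l\ge0$, at most $Ch^{-n}(2^l\sqrt{\tau_h})^{n-1}$ cubes therefore have $v_Q\le2^l\sqrt{\tau_h}$. Grouping the cubes by the least such $l$, and using $v_Q\le3$, we obtain

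$$S_h\le Ch^{-n}\tau_h^{(n-1)/2}\sum_{l\ge0:\ 2^l\sqrt{\tau_h}<6}2^{l(n-3)}\le CL\,h^{-n}\tau_h^{\,p},\qquad p=\min\Big\{1,\frac{n-1}2\Big\}.$$

The expression $h^{-n}\tau_h^p$ is a multiple of a power of $h$. On $[h_0,\varepsilon^{1/(s+1)}]$ it is thus largest at an endpoint. The endpoint values have orders $\varepsilon^{-(n-p)/s}$ and $\varepsilon^{-n/(s+1)}$. Since $n-p=\max\{n-1,(n+1)/2\}$, we have $S_h\le CL\varepsilon^{-\alpha}$ at every scale.

There are at most $CL$ scales, so (19) gives $R\le C\varepsilon^{-\alpha}L^3$. Together with (17), this completes the proof. ∎

### F. Discussion

If an update stores a bounded number of training points at polynomial precision, then $b=O(\ln(1/\varepsilon))$, and the exponent in (16) is $n/s$. Learning from signs has this exponent by Corollary 1, even with $s$ and $g$ unknown. Within the setting of Definition 2, storing derivative values along with the states cannot improve it.

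Larger updates help until $b$ reaches about $\varepsilon^{\alpha-n/s}$. Beyond this point, the geometry of trajectories sets the limit. The three terms of $\alpha$ correspond to weak errors along long tubes, weak errors crossed repeatedly by a small oscillation, and strong errors crossed once. The dominant mechanism changes at $s=3$ for $n=2$ and at $s=n-1$ for $n\ge3$.

The results have limits. The thresholds in (7) approach each other, so exact state measurements matter. For $\psi\to0$ we exclude Zeno behavior, but claim neither a uniform inter-event time nor a uniform input bound. Central laws are assumed to be computed exactly, and their computational cost is not analyzed. The lower bounds are worst-case statements over references that are revealed online and whose $n$-th derivative may exceed the model bound. A particular reference can require fewer updates.

## VI. Illustration

We illustrate the results analytically with the pendulum-type example of [1],

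$$f(\boldsymbol x)=1-\sin x_1+\frac{0.5}{1+\mathrm e^{-x_2/10}},\qquad g(\boldsymbol x)=1+\tfrac12\sin(x_2/2).$$

Functions in an SE RKHS extend to entire functions, while the sigmoid has complex poles. So this drift is outside the RKHS for all hyperparameters. In [1], the plant is replaced by a GP mean, and $g$ is taken as known in the event-triggered scenario.

Corollary 1 applies to the original plant, with $g$ and its sign unknown. It gives exponential convergence of the tracking error for every $k_c>0$ and any SE hyperparameters. With the random lengthscale, the number of events at tolerance $\varepsilon$ grows more slowly than every positive power of $1/\varepsilon$, because $f$ and $g$ are smooth.

For second-order plants with unit input gain and less regular drift, Theorem 3 gives the following exponents of $1/\varepsilon$.

| Smoothness $s$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
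| $O(\ln(1/\varepsilon))$ bits per update | 2 | 1 | 2/3 | 2/5 |
| Unlimited data per update | 3/2 | 3/4 | 1/2 | 1/3 |

## VII. Conclusion

For single-input systems in canonical form with exact state measurements and instantaneous updates, event-triggered feedback linearization does not need a certified bound on the model error. The sign of the tracking error suffices to keep a prescribed tolerance, and the prior determines only the bound on the number of updates. For order at least two, unit input gain, bounded models and references revealed online, we determined the minimal worst-case number of updates on Hölder classes up to logarithmic factors, for every amount of data per update. Multiple inputs, noisy state measurements and the exact logarithmic factors remain open.

## Appendix A: Proof of Lemma 5

*A family of separated loops.* Choose a smooth $w_0$ on $[0,4]$ that vanishes near both ends, is nondecreasing on $[0,2]$ and nonincreasing on $[2,4]$, and is affine with slope $v>0$ near $t=1$. Scale it so that its derivatives of orders $0,\dots,n$ are bounded by $1/4$. Let $\chi$ be a smooth cutoff that equals one near $t=1$ and vanishes near both ends. For $\boldsymbol\xi\in\mathbb R^{n-1}$, put

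$$w_{\boldsymbol\xi}(t)=w_0(t)+\chi(t)\sum_{l=1}^{n-1}\xi_l\frac{(t-1)^l}{l!},$$

and let $\boldsymbol\Gamma(t,\boldsymbol\xi)$ be its state path.

The Jacobian of $\boldsymbol\Gamma$ at $(1,\boldsymbol 0)$ is $\operatorname{diag}(v,1,\dots,1)$. Moreover, $\boldsymbol\Gamma(t,\boldsymbol 0)=\boldsymbol\Gamma(1,\boldsymbol 0)$ only for $t=1$: elsewhere on $[0,2]$ the first coordinate differs, and on $[2,4]$ the second is nonpositive. The inverse function theorem near $t=1$ and compactness elsewhere give $\eta,c_1>0$ with

$$\|\boldsymbol\Gamma(t,\boldsymbol\xi)-\boldsymbol\Gamma(t',\boldsymbol\xi')\|\ge c_1\max\{|t-t'|,\|\boldsymbol\xi-\boldsymbol\xi'\|\}\tag{20}$$

for all $t\in[0,4]$, $|t'-1|\le\eta$ and $\|\boldsymbol\xi\|,\|\boldsymbol\xi'\|\le\eta$.

Reduce $\eta$ so that the derivatives of $w_{\boldsymbol\xi}$ up to order $n$ are bounded by $1/2$, and $w_{\boldsymbol\xi}$ is a polynomial of degree at most $n-1$ on $|t-1|\le2\eta$. On this interval, the last coordinate of $\boldsymbol\Gamma$ is constant in $t$.

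*Bumps and detours.* Let $K=2+1/c_1$. Take grids $\{\boldsymbol\xi^{(i)}\}$ in $\|\boldsymbol\xi\|\le\eta$ and $\{a_j\}$ in $[1-\eta,1+\eta]$, both with spacing $Kh$. They have at least $ch^{1-n}$ and $c/h$ points, respectively.

Choose a smooth $\zeta$ supported in $[-1,1]$, with derivatives of orders $0,\dots,n$ bounded by $1/4$, such that $\zeta^{(l)}(0)=0$ for $l<n-1$ and $\zeta^{(n-1)}(0)=\beta>0$. Let $\phi_{ij}$ be the bump of radius $\beta h/2$ centered at

$$\boldsymbol c_{ij}=\boldsymbol\Gamma(a_j,\boldsymbol\xi^{(i)})+[0\ \cdots\ 0\ \ \beta h]^\top .$$

By (20), the centers are at least $h$ apart, so the supports are disjoint. Given $i$ and $\mathbb J$, let $\boldsymbol\gamma$ be the state path of

$$w(t)=w_{\boldsymbol\xi^{(i)}}(t)+\sum_{j\in\mathbb J}h^n\zeta\big((t-a_j)/h\big).$$

The added terms have disjoint supports. For small $h$, the path $\boldsymbol\gamma$ is thus a loop, and $\|\boldsymbol\gamma(t)-\boldsymbol\Gamma(t,\boldsymbol\xi^{(i)})\|\le h/4$.

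*Other bumps are avoided.* Suppose $\boldsymbol\gamma(t)$ lies in the support of $\phi_{i'j}$. Then

$$\|\boldsymbol\Gamma(t,\boldsymbol\xi^{(i)})-\boldsymbol\Gamma(a_j,\boldsymbol\xi^{(i')})\|\le h/4+3\beta h/2<h .$$

By (20), $i'=i$ and $|t-a_j|\le h/c_1$. No added term with an index other than $j$ is then active at time $t$. If $j\notin\mathbb J$, we get $\boldsymbol\gamma(t)=\boldsymbol\Gamma(t,\boldsymbol\xi^{(i)})$. For small $h$, its last coordinate differs from that of $\boldsymbol c_{ij}$ by exactly $\beta h$, which exceeds the radius. Hence $j\in\mathbb J$.

*The selected bumps are met.* For $j\in\mathbb J$ we have $\boldsymbol\gamma(a_j)=\boldsymbol c_{ij}$. Since $\|\dot{\boldsymbol\gamma}\|\le1$, the bump equals $c_s(\beta h/2)^s$ along the loop for $|t-a_j|\le\beta h/4$. Therefore $D(\phi_{ij};\boldsymbol\gamma,[0,4])\ge\mathrm e^{-4k_c}c_s(\beta h/2)^{s+1}$. ∎

## Appendix B: Proof of Lemma 6

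We use the determinant exchange argument known from barycentric spanners [23]. Let $\boldsymbol x_Q$ be a corner of $Q$, and let $\boldsymbol p(\boldsymbol x)\in\mathbb R^P$ list the monomials of degree less than $s$ in $(\boldsymbol x-\boldsymbol x_Q)/h$. Then $\|\boldsymbol p\|\le1$ on $Q$. Taylor's theorem gives vectors $\boldsymbol a_j$ with $\|\boldsymbol a_j\|\le2$ and

$$|\Delta_j(\boldsymbol x)-\boldsymbol a_j^\top\boldsymbol p(\boldsymbol x)|\le C_0h^s\qquad(\boldsymbol x\in Q),$$

where $C_0$ depends only on $n,s$. Put $B'=B+C_0+2$ and $\Lambda(B)=C_0+2PB'$.

Let $\mathbb V_j$ consist of the $P$ unit vectors scaled by $h^s$, together with the vectors $\boldsymbol p(\boldsymbol x^{(i)})$ for $i<j$. Then

$$|\boldsymbol a_j^\top\boldsymbol v|\le B'h^s\quad(\boldsymbol v\in\mathbb V_j),\qquad|\boldsymbol a_j^\top\boldsymbol p(\boldsymbol x^{(j)})|>2PB'h^s .$$

Choose a basis from $\mathbb V_j$ whose determinant has the largest modulus, and expand $\boldsymbol p(\boldsymbol x^{(j)})$ in it. By the two inequalities, some coefficient has modulus greater than two. Replacing the corresponding basis vector by $\boldsymbol p(\boldsymbol x^{(j)})$ more than doubles the modulus of the determinant.

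The largest modulus starts at $h^{sP}$ and never exceeds $P!$. Hence $2^m\le P!\,h^{-sP}$, which proves the claim. ∎
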